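# When Eigenvalues Meet: Principal Component Analysis Without an Eigengap for Asynchronous and Noisy High Frequency Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The central limit theory for high frequency principal component analysis (PCA) assumes that the eigenvalues of the spot covariance matrix never cross. We replace this assumption by a bound $\phi(x)$ on the expected time that neighboring eigenvalues spend within distance $x$ of each other, and we determine how large $\phi$ may be. If $\phi(x)=o(x\log(1/x))$, a new estimator of integrated spectral functions satisfies a feasible central limit theorem at rate $n^{1/4}$. It has no asymptotic bias, and its variance is the one that Chen, Mykland, and Zhang (2020) obtained without crossings. This covers eigenvalues that cross like Brownian motions. If $\phi(x)$ is not $O(x\log(1/x))$, there is a model in which no estimator attains this rate. We also find the minimax rate, including its logarithmic factor. For $\phi(x)=x^\kappa$ with $0<\kappa<1$, it is $(\sqrt n\log n)^{-(1+\kappa)/(3+\kappa)}$.

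**KEYWORDS:** Asynchronous sampling times; Deconvolution; Eigenvalue crossing; Market microstructure noise; Minimax rate; Principal component analysis

## 1. Introduction

Ask which factor ranks second in the stock market, and the answer may be the banks in the morning and the oil companies in the afternoon. At some moment in between, two eigenvalues of the covariance matrix were equal, or nearly so.

The distribution theory for high frequency PCA excludes such a day. Let $c_t$ be the spot covariance matrix, and let $F$ be a spectral function, such as an eigenvalue. Theorem 2 of Chen, Mykland, and Zhang (2020, hereafter CMZ) is a central limit theorem (CLT) for an estimator of $\int_0^1F(c_t)dt$ from noisy and asynchronous data. It requires that the eigenvalues do not cross.

The requirement is built into the method. The bias correction uses the second derivative of $F$, which is of the order of the reciprocal eigengap. If the gap behaves like the absolute value of a Brownian motion, its reciprocal is not even integrable over time.

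This article extends the theorem through crossings, and shows where any such extension must stop. Suppose that the gap is below $x$ for an expected time $O(\phi(x))$. Table 1 gives the results for $n$ noisy observations per asset.

**Table 1.** Estimation of integrated eigenvalues.

| Time with gap below $x$ | Minimax rate | Further result |
|---|---|---|
| $\phi(x)=o(x\log(1/x))$ | $n^{-1/4}$ | Feasible CLT with the variance of CMZ |
| $\phi(x)=O(x\log(1/x))$ | $n^{-1/4}$ | |
| Otherwise | $n^{-1/4}+b_n\phi(b_n)$ | In one fixed model, no estimator has error $O_p(n^{-1/4})$ |

NOTE: $b_n$ solves $b_n^3\phi(b_n)=1/(\sqrt n\log n)$. See Theorems 1–3.

Brownian crossings have $\phi(x)=x$. They lie inside the first row by only a logarithmic factor, so an analysis that ignores logarithms cannot settle this case.

### 1.1. Realized PCA and Smooth Functionals (in Econometrics)

Jacod and Rosenbaum (2013) developed bias corrected estimators of smooth integrated functionals of volatility, and Li, Liu, and Xiu (2019) gave a jackknife version. Aït-Sahalia and Xiu (2019) introduced realized PCA through spectral functions. CMZ added noise and asynchronicity, using the smoothed two-scale realized variance (S-TSRV) of Mykland, Zhang, and Chen (2019). R. Y. Chen (2024) obtained the rate $n^{1/4}$ under both noise and jumps. These limit theorems all need $F$ to be smooth near the path of $c$, which rules out crossings. Realized PCA under noise is also studied by Benvenuti, Christensen, and Veliyev (2025).

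For nonsmooth functionals of scalar volatility, Li, Todorov, and Tauchen (2013) gave consistency and rates, and Chen et al. (2026) gave uniform consistency in pure-jump models. Altmeyer (2019) proved CLTs for nonsmooth functionals of a directly observed process. We know of no published CLT for integrated eigenvalues that cross.

### 1.2. Nonsmooth Functionals (in Statistics)

Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011) studied the $L_1$ norm of a Gaussian signal. We take two ideas from them. The first is that a logarithmic factor is gained by estimating a smooth approximation of the functional without bias. The second is that lower bounds follow from priors with matching moments.

Our kernel is a deconvolution kernel in the sense of Stefanski and Carroll (1990); see Pensky (2014) for its use with absolute moments. The bound $\phi$ is analogous to the margin condition of Mammen and Tsybakov (1999).

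### 1.3. Crossing Eigenvalues in High Frequency Data

In our problem the errors are not Gaussian, their covariance is unknown, and the signal is driven by the same Brownian motion as the errors. Lemma 2 deals with these three difficulties. A convexity argument then replaces the usual Taylor expansion of the discretization error (Lemma 3).

The scope is as follows. The dimension is fixed, prices are continuous, and sampling times are exogenous. Our conditions on the noise and on the volatility of volatility are stated in full, and they are not identical to those of CMZ. We keep the S-TSRV variance, and do not pursue efficiency in the sense of Bibinger et al. (2014).

Our volatility model includes an exogenous component of finite variation, and the lower bounds use it. We do not claim that the threshold is sharp when this component is removed. The results are asymptotic, and we report no simulations.

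### 1.4. Organization and Notation

Section 2 gives the model, and Section 3 treats the spot estimator. Section 4 contains the new estimator, its rate, and the CLT. Section 5 gives the lower bounds. Proofs are in Appendices A–E.

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices. For arrays of any shape, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm. The covariance of a random element of $\mathbb S$ is an operator on $\mathbb S$. The eigenvalues of $x\in\mathbb S$ are $\lambda_1(x)\ge\dots\ge\lambda_d(x)$, and
$$\Lambda_p=\lambda_1+\dots+\lambda_p,\qquad g_p=\lambda_p-\lambda_{p+1}.$$
The constant $C$ may change from line to line. It depends only on the dimensions and on the fixed quantities in the assumptions and the estimator. Inequalities are asserted for large $n$.

## 2. Basic Setup

### 2.1. The Model

Let $W$ be a $d'$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)_{0\le t\le1}$, and put $\mathcal F=\mathcal F_1$. The $d$-dimensional latent log price satisfies
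$$dX_t=\mu_tdt+\sigma_tdW_t,\qquad \sigma_t=A_t+\int_0^t\tilde\mu_sds+\int_0^t\tilde\sigma_sdW_s,\qquad c_t=\sigma_t\sigma_t^\top .$$
The coefficients are progressively measurable. The process $A$ is càdlàg, and its whole path is $\mathcal F_0$-measurable. It represents seasonality and exogenous volatility jumps. A constant $A$ gives the usual Itô model with leverage.

**Assumption 1 (Volatility).** The processes $\mu,\sigma,\tilde\mu,\tilde\sigma$ and the total variation of $A$ are bounded by a constant $R$. For some $\gamma\in(0,1/2]$ and all $s<t$,
$$E\big(|\tilde\sigma_t-\tilde\sigma_s|^2\mid\mathcal F_s\big)\le R(t-s)^{2\gamma}.$$

Each coordinate of $X$ is observed at its own nonrandom times, with additive noise $\epsilon$. Divide $(0,1]$ into $N=N_n\to\infty$ cells of length $\delta=1/N$, and put $a_n=\delta^{1/2}$. Let $\bar Y_l,\bar\epsilon_l\in\mathbb R^d$ be the coordinatewise averages of the observations and of the noise in cell $l$. Fix integers $K>J\ge1$.

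**Assumption 2 (Sampling and noise).** Each cell contains an observation of each coordinate. The noise is independent of $\mathcal F$. The sequence $(\bar\epsilon_l)$ is centered and $(J-1)$-dependent, and $E|\bar\epsilon_l|^8\le R\delta^4$.

The times within a cell are arbitrary. In the standard case, there are about $n$ observations per asset and the noise has fixed size. Then $N\asymp\sqrt n$ and $a_n\asymp n^{-1/4}$.

### 2.2. The Smoothed-TSRV

Put $\Delta\bar Y_l=\bar Y_l-\bar Y_{l-1}$ for $l\ge2$, and $\Delta\bar Y_l=0$ for $l\le1$. With $w_j=\min\{1,(K-j)/(K-J)\}$, define
$$\xi_l=\frac1\delta\Big\{\Delta\bar Y_l\Delta\bar Y_l^\top+\sum_{j=1}^{K-1}w_j\big(\Delta\bar Y_l\Delta\bar Y_{l-j}^\top+\Delta\bar Y_{l-j}\Delta\bar Y_l^\top\big)\Big\}.$$
Expanding the squares in the S-TSRV with scales $K$ and $J$ shows that it equals $\delta\sum_{l\le Nt}\xi_l+O_p(\delta)$.

Let $q=K+J$ and $\mathcal G_l=\mathcal F_{l\delta}\vee\sigma(\bar\epsilon_j:j\le l)$, with $\mathcal G_l=\mathcal F_0$ for $l\le0$.

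**Lemma 1 (Decomposition).** Under Assumptions 1 and 2,
$$\xi_l=\frac1\delta\int_{(l-1)\delta}^{l\delta}c_tdt+\zeta_l+(e_l-e_{l-1})+\beta_l .$$
Here $|e_l|\le C$, the variable $\zeta_l$ is $\mathcal G_l$-measurable, $\beta_l$ collects the terms containing $\mu$, and
$$E(\zeta_l\mid\mathcal G_{l-q})=0,\qquad E(|\zeta_l|^4\mid\mathcal G_{l-q})\le C,\qquad E(|\beta_l|^4\mid\mathcal G_{l-q})\le C\delta^2 .$$

*Proof.* See Appendix A. □

For a constant $d\times d'$ matrix $\varsigma$, let $\zeta_l(\varsigma)$ be $\xi_l-E\xi_l$, computed from $X=\varsigma W$ and the same noise. It is a quadratic polynomial in $\varsigma$, whose coefficients form a centered $q$-dependent sequence. The next condition is needed only for the CLT.

**Assumption 3 (Limiting design).** For all $t$ and $\varsigma$,
$$\delta\,\mathrm{Cov}\Big(\sum_{l\le Nt}\zeta_l(\varsigma)\Big)\to\int_0^t\mathcal U_s(\varsigma)ds,$$
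where $\mathcal U_s(\varsigma)$ is a polynomial in $\varsigma$ with bounded measurable coefficients.

This condition involves only the sampling times and the law of the noise. It plays the role of the convergence to ACOV that is assumed in Theorem 1 of CMZ.

## 3. Estimator of Spot Covariance

Group the cells into $B$ blocks of $m$ cells, and divide each block into $L$ sub-blocks of $k$ cells. Thus we choose $N$ of the form $BkL$. The block length is $h=1/B$, which CMZ call $\Delta T_n$. We let $h\to0$ and $k\asymp h^{-1/2}$, and we put $\nu=m^{-1/2}=(\delta/h)^{1/2}$.

Let $\hat c_i$ be the average of $\xi_l$ over block $i$, and $\hat c_{ij}$ the average over its $j$th sub-block. Define
$$\bar c_i=\frac1h\int_{(i-1)h}^{ih}c_tdt,\qquad \eta_i=\hat c_i-\bar c_i,\qquad \check U_i=\frac1{L^2}\sum_{j=1}^L(\hat c_{ij}-\hat c_i)^{\otimes2}.$$
The last quantity is an observed variance in the spirit of Mykland and Zhang (2017).

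Put $s_i=((i-1)h-q\delta)^+$. Write $E_i$ and $\|\cdot\|_{i,p}$ for the expectation and the $L^p$ norm given $\mathcal G_{(i-1)m-q}$. Let $\bar\zeta_i$ be the average of $\zeta_l(\sigma_{s_i})$ over block $i$, and let $U_i=E_i\bar\zeta_i^{\otimes2}$.

Fix $\theta\in(0,1/4)$ and put $r=h^{1/2-\theta}$. Call block $i$ *regular* if the variation of $A$ on $(s_i,ih]$ is at most $r$. This property is $\mathcal F_0$-measurable, and at most $2R/r$ blocks lack it.

**Lemma 2 (Decoupling of the spot error).** Suppose that Assumptions 1 and 2 hold and that $\nu\le r$.

(i) For all $i$, $\|\eta_i\|_{i,4}\le C\nu$ and $|U_i|\le v\nu^2$. The constant $v\ge1$ depends only on $R,d,d',K$.

(ii) On a regular block, $\|\check U_i-U_i\|_{i,2}\le C\nu^2h^{1/4-\theta}$.

(iii) For a regular block, there are variables $\tilde c_i,\tilde\eta_i$ on an extension of the probability space with the following properties. Given $\mathcal G_{(i-1)m-q}$, they are independent, and $\tilde\eta_i$ has the law of $\bar\zeta_i$. Moreover,
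$$\|\bar c_i-\tilde c_i\|_{i,2}+\|\eta_i-\tilde\eta_i\|_{i,2}\le Ch^{1/2+\gamma-2\theta},\qquad \|\bar c_i-c_{s_i}\|_{i,4}+\|\tilde c_i-c_{s_i}\|_{i,4}\le Cr .$$

*Proof.* See Appendix A. □

## 4. High Frequency PCA With Crossing Eigenvalues

Let $\mathcal S\subset\mathbb S$ be a closed set of Lebesgue measure zero, possibly empty. Put $\rho(x)=\min\{1,\mathrm{dist}(x,\mathcal S)\}$.

**Assumption 4 (The function).** $F:\mathbb S\to\mathbb R$ is the difference of two convex $R$-Lipschitz functions. Off $\mathcal S$ it is $C^3$, with $|D^jF|\le R\rho^{1-j}$ for $j=2,3$.

We write $\Gamma=DF$ off $\mathcal S$, and $\Gamma=0$ on $\mathcal S$.

**Proposition 1 (Spectral functions).** Let $\mathcal P\subset\{1,\dots,d-1\}$ and $F(x)=f(x,(\Lambda_p(x))_{p\in\mathcal P})$. Suppose that $f$ is linear, or $C^3$ with compact support. Then Assumption 4 holds for some $R$, with $\mathcal S=\bigcup_{p\in\mathcal P}\{g_p=0\}$. Also, $\mathrm{dist}(x,\mathcal S)=\min_{p\in\mathcal P}g_p(x)/\sqrt2$.

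*Proof.* See Appendix B. □

Since $c$ is bounded, compact support is no restriction. Every $C^3$ function of the ordered eigenvalues is therefore covered. For the average of a cluster of eigenvalues, only the gaps at the ends of the cluster matter, and ties inside it are unrestricted.

A *modulus of index* $\kappa\in(0,1]$ is a nondecreasing function $\phi:(0,\infty)\to(0,1]$ such that $\phi(1)=1$, $\phi(x)/x$ is nonincreasing, and $\log\phi(x)/\log x\to\kappa$ as $x\to0$. In particular, $\phi(x)\ge x$ on $(0,1]$.

**Assumption 5 (Time near a crossing).** For a modulus $\phi$ of index $\kappa>1-2\gamma$,
$$E\int_0^11\{\rho(c_t)\le x\}dt\le R\phi(x),\qquad x>0 .$$

The restriction on $\kappa$ is automatic if $\kappa=1$. It is also automatic if $\gamma=1/2$, as when $\tilde\sigma$ is an Itô process with bounded coefficients.

Gaps that are bounded away from zero satisfy Assumption 5 with $\phi(x)=x$. So do all crossings at which the volatility of volatility is nondegenerate, in the following sense.

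**Proposition 2 (Brownian crossings).** Make Assumption 1, and let $\dot c_t^{\,a}$ be the coefficient of $dW^{(a)}_t$ in $dc_t$. Fix $p<d$ and $\varepsilon>0$. Suppose that whenever $g_p(c_t)\le\varepsilon$, there are orthonormal eigenvectors $u,w$ for $\lambda_p(c_t),\lambda_{p+1}(c_t)$ with
$$\sum_{a=1}^{d'}\big\{(u^\top\dot c_t^{\,a}u-w^\top\dot c_t^{\,a}w)^2+(u^\top\dot c_t^{\,a}w)^2\big\}\ge\varepsilon .$$
Then $E\int_0^11\{g_p(c_t)\le x\}dt\le Cx/\varepsilon$ for all $x>0$.

*Proof.* See Appendix B. □

An example is $\sigma_t=\mathrm{diag}(2+\sin W^{(1)}_t,\,2)$, where the two eigenvalues cross infinitely often.

### 4.1. Bias Corrected Estimator

Fix an even $C^\infty$ function $\chi$ on $\mathbb S$ that equals one near zero and vanishes outside the unit ball. For a bandwidth $b>0$ and a symmetric operator $U$ on $\mathbb S$, define a kernel $\mathcal K_U$ and a function $G$ by
$$\int e^{\mathrm i\langle u,y\rangle}\mathcal K_U(y)dy=\chi(u)\exp\Big\{\frac{\langle u,Uu\rangle}{2b^2}\Big\},\qquad G(x,U)=\int F(x-by)\mathcal K_U(y)dy .$$
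Put $F_b=G(\cdot,0)$. Comparing the Fourier transforms of the kernels gives
$$\partial_UG=-\tfrac12D^2G,\qquad EG(x+Z,U)=F_b(x)\quad\text{for }Z\sim N(0,U).\tag{1}$$
Thus $G$ removes the Gaussian bias of $F_b$ to all orders. The correction of CMZ corresponds to the first-order term in $U$.

For a threshold $\Theta$, let $\hat U_i$ be the projection of $\check U_i$ onto the ball $\{|U|\le\Theta b^2\}$. The estimator and its estimated variance are
$$\tilde V(F)=h\sum_{i=1}^BG(\hat c_i,\hat U_i),\qquad \widehat{\mathrm{AVAR}}=h^2\sum_{i=1}^B\big\langle\Gamma(\hat c_i),\hat U_i\Gamma(\hat c_i)\big\rangle .$$
Neither requires knowing whether or when a crossing occurs.

### 4.2. Selection of the Tuning Parameters

Put $\Gamma_i=\Gamma(c_{s_i})$ and $H_i=G(\hat c_i,\hat U_i)-F_b(\bar c_i)-\langle\Gamma_i,\eta_i\rangle$. The error $\tilde V(F)-\int_0^1F(c_t)dt$ equals
$$\underbrace{h\sum_i\langle\Gamma_i,\eta_i\rangle}_{R^{\rm Linear}}+\underbrace{h\sum_iH_i}_{R^{\rm Nonlinear}}+\underbrace{h\sum_iF_b(\bar c_i)-\int_0^1F_b(c_t)dt}_{R^{\rm Discrete}}+\underbrace{\int_0^1(F_b-F)(c_t)dt}_{R^{\rm Smooth}} .\tag{2}$$

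**Lemma 3 (Approximation errors).** Under Assumptions 1, 4, and 5, $R^{\rm Discrete}=O_p(h)$ and $R^{\rm Smooth}=O_p(b\phi(b))$.

*Proof.* See Appendix C. □

We balance these two terms. The bandwidth may lie below the spot standard error $\nu$, but only by a logarithmic factor $\ell=\nu/b$. From now on, $\theta=(2\gamma+\kappa-1)/40$, and we require
$$h\asymp b\phi(b),\qquad \ell\ge1,\qquad v\ell^2\le\Theta\le(\theta/8)\log N.\tag{3}$$
For a given $\ell$, this means that
$$b^3\phi(b)\asymp\frac{\delta}{\ell^2},\qquad \frac{h^2}{a_n^2}\asymp\frac{\phi(b)}{b\,\ell^2}.\tag{4}$$

**Lemma 4 (Linearization).** Make Assumptions 1, 2, 4, and 5, and suppose that (3) holds. Let $i(l)$ be the block that contains cell $l$. Then
$$R^{\rm Nonlinear}=o_p(a_n+h),\qquad R^{\rm Linear}=\delta\sum_{l=1}^N\langle\Gamma_{i(l)},\zeta_l+\beta_l\rangle+o_p(h).$$

*Proof.* See Appendix C. □

### 4.3. Convergence Rate and Central Limit Theorem

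**Theorem 1 (Convergence rate).** Under the conditions of Lemma 4,
$$\tilde V(F)-\int_0^1F(c_t)dt=O_p(a_n+h),$$
uniformly over models with the same $R,\gamma,\phi$ and dimensions. If $N\asymp\sqrt n$ and $\ell^2\asymp\log n$, the rate is $n^{-1/4}+h_n^*$, where
$$h_n^*=b_n\phi(b_n),\qquad b_n^3\phi(b_n)=\frac1{\sqrt n\log n}.\tag{5}$$

*Proof.* By Lemma 1 and inequality (A.1), the sum in Lemma 4 is $O(a_n)$ in $L^1$. Now combine (2), (4), and Lemmas 3 and 4. All bounds in their proofs are uniform. □

Suppose now that $\phi(x)=o(x\log(1/x))$. By (4), we can satisfy (3) with $h=o(a_n)$. We can do so with $\ell^2=o(\Theta)$ and $\Theta=o(\log N)$, so that $R$ and $\gamma$ need not be known. For $\phi(x)=x$, one such choice is
$$h\asymp a_n(\log N)^{-1/4},\qquad b=h^{1/2},\qquad\Theta=(\log N)^{3/4}.$$

**Theorem 2 (CLT through crossings).** Make Assumptions 1–5, with $\phi(x)=o(x\log(1/x))$ and any $\gamma\in(0,1/2]$. Choose the tuning parameters so that (3) holds and $h=o(a_n)$. Then, $\mathcal F$-stably in law,
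$$a_n^{-1}\Big(\tilde V(F)-\int_0^1F(c_t)dt\Big)\to\Sigma^{1/2}Z,\qquad \Sigma=\int_0^1\big\langle\Gamma(c_t),\mathcal U_t(\sigma_t)\Gamma(c_t)\big\rangle dt,$$
where $Z$ is standard normal and independent of $\mathcal F$. Moreover, $a_n^{-2}\widehat{\mathrm{AVAR}}\to\Sigma$ in probability. In particular, the studentized error is asymptotically standard normal on $\{\Sigma>0\}$.

*Proof.* See Appendix D. □

**Remark 1 (Comparison with CMZ).** For linear $F$, we have $G(x,U)=F(x)$. Hence $\int\mathcal U_t(\sigma_t)dt$ is the asymptotic covariance of the S-TSRV, and $\Sigma$ is the variance formula of Theorem 2 in CMZ. Crossings therefore cost nothing to first order. Since $\tilde V(F)$ is linear in $F$, vector-valued $F$ is covered by the Cramér–Wold device.

**Remark 2 (Localization).** Assumption 5 is used only through the bounds in probability (C.1), and through $\rho(c_t)>0$ for almost every $t$. With a tuning that does not depend on $R$, the usual localization therefore applies to Theorem 2. It is enough that Assumptions 1 and 5 hold up to each member of a localizing sequence of stopping times. This includes continuous eigenvalue paths that never meet.

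## 5. Optimality of the Rate and of the Threshold

For the lower bounds we use the simplest design. All coordinates are observed at the times $j/n$, $1\le j\le n$, with independent standard normal noise. Assumption 2 then holds with $N\asymp\sqrt n$.

**Theorem 3 (Lower bounds).** Let $1\le p<d\le d'$, and let $F$ be $\lambda_p$, $\lambda_{p+1}$, or $\Lambda_p$, with $\mathcal S$ as in Proposition 1. Let $\mathcal M$ be the class of models that satisfy Assumptions 1 and 5, where $R$ exceeds a constant depending only on $d$.

(i) There is $\varepsilon>0$ such that, with the infimum taken over all estimators,
$$\liminf_{n\to\infty}\ \inf_{\hat V_n}\ \sup_{\mathcal M}\ P\Big(\Big|\hat V_n-\int_0^1F(c_t)dt\Big|\ge\varepsilon(n^{-1/4}+h_n^*)\Big)\ge\frac13 .$$

(ii) Suppose that $\phi(x)/(x\log(1/x))$ is unbounded as $x\to0$. Then there is a single model in $\mathcal M$ under which $n^{1/4}(\hat V_n-\int_0^1F(c_t)dt)$ fails to be tight for every sequence of estimators.

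Both statements remain true if $c$ is required to have continuous paths.

*Proof.* See Appendix E. □

Theorems 1 and 3 show that $n^{-1/4}+h_n^*$ is the minimax rate. By (5),
$$(n^{1/4}h_n^*)^2=\frac{\phi(b_n)}{b_n\log n},\qquad\log(1/b_n)\asymp\log n,\qquad \frac{b_{n+1}}{b_n}\to1 .\tag{6}$$
The rate $n^{-1/4}$ is therefore attainable on $\mathcal M$ if and only if $\phi(x)=O(x\log(1/x))$.

## Appendix A. Proofs of Lemmas 1 and 2

Suppose that $Y_l$ is $\mathcal G_l$-measurable and that $E(Y_l\mid\mathcal G_{l-q})=0$. Splitting the indices into residue classes modulo $q$ gives $q$ martingales. Burkholder's inequality then yields
$$\Big\|\sum Y_l\Big\|_4^2\le C\sum\|Y_l\|_4^2,\tag{A.1}$$
and likewise for conditional norms. By Lenglart's inequality, $\sum Y_l=O_p(u_n)$ whenever $\sum E(|Y_l|^2\mid\mathcal G_{l-q})=O_p(u_n^2)$. The same holds with $o_p$.

### A.1. Proof of Lemma 1

Let $\Psi_l(t)$ be the diagonal matrix whose $a$th entry is the fraction of the observation times of coordinate $a$ in cell $l$ that are at least $t$. Put $\psi_l=\Psi_l-\Psi_{l-1}$. Its entries lie in $[0,1]$ and vanish outside $((l-2)\delta,l\delta]$. For $l\ge2$,
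$$\Delta\bar Y_l=M_l+\int\psi_l\mu\,dt,\qquad M_l=\int\psi_l\sigma\,dW+\Delta\bar\epsilon_l .$$
By the Burkholder–Davis–Gundy (BDG) inequality, each $M_j$ occurring in $\xi_l$ has $L^8$ norm $O(\delta^{1/2})$ given $\mathcal G_{l-q}$. The drift integrals are $O(\delta)$. This gives the bound on $\beta_l$.

In $\xi_l-\beta_l$, replace each product $M_jM_{j'}^\top$ by
$$Q_{jj'}=\int\psi_jc\,\psi_{j'}dt+E(\Delta\bar\epsilon_j\Delta\bar\epsilon_{j'}^\top).$$
Call the result $\bar\xi_l$, and put $\zeta_l=\xi_l-\beta_l-\bar\xi_l$. The stochastic integrals involved start no earlier than $(l-q)\delta$. The noise variables involved are independent of $\mathcal F\vee\mathcal G_{l-q}$. Itô's isometry gives $E(\zeta_l\mid\mathcal G_{l-q})=0$, and the fourth moment bound follows from the $L^8$ bounds.

We have $Q_{jj'}=0$ for $|j-j'|>J$, and $w_j=1$ for $j\le J$. Hence
$$\delta\sum_{j\le l}\bar\xi_j=\sum_{2\le j,j'\le l}Q_{jj'}=\int(\Psi_l-\Psi_1)c(\Psi_l-\Psi_1)dt+\mathrm{Cov}(\bar\epsilon_l-\bar\epsilon_1).$$
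The matrix $\Psi_l-\Psi_1$ is the identity on $(\delta,(l-1)\delta]$ and zero after $l\delta$. The right side is therefore $\int_0^{l\delta}c_tdt+\delta e_l$ with $|e_l|\le C$. □

We record a consequence of the construction. Let $\varsigma$ be $\mathcal G_{l-q}$-measurable with $|\varsigma|\le R$. The Cauchy–Schwarz and BDG inequalities give
$$E\big(|\zeta_l-\zeta_l(\varsigma)|^4\mid\mathcal G_{l-q}\big)\le C\Big\{E\Big(\frac1\delta\int_{(l-q)^+\delta}^{l\delta}|\sigma_t-\varsigma|^8dt\ \Big|\ \mathcal G_{l-q}\Big)\Big\}^{1/2}.\tag{A.2}$$

### A.2. Proof of Lemma 2

We argue given $\mathcal G_{(i-1)m-q}$. Part (i) follows from Lemma 1 and (A.1).

On a regular block, $\|\sigma_t-\sigma_{s_i}\|_{i,8}\le Cr$ for $s_i\le t\le ih$. Lemma 1, (A.1), and (A.2) then give
$$\|\eta_i-\bar\zeta_i\|_{i,4}\le C(r\nu+\nu^2+\delta^{1/2})\le Cr^2.\tag{A.3}$$

*Part (ii).* Let $z_j$ be the average of $\zeta_l(\sigma_{s_i})$ over sub-block $j$. The same bounds give $\|z_j\|_{i,4}\le Ck^{-1/2}$ and
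$$\|\hat c_{ij}-\hat c_i-z_j\|_{i,4}\le C(r+k^{-1}+\nu)\le Cr .$$
Therefore
$$\Big\|\check U_i-L^{-2}\sum_jz_j^{\otimes2}\Big\|_{i,2}\le C\nu^2(rk^{1/2}+r^2k).$$
The $z_j$ are 1-dependent. So $L^{-2}\sum z_j^{\otimes2}$ is within $C\nu^2L^{-1/2}$ of its mean in $L^2$. This mean differs from $U_i$ only by covariances across sub-block boundaries, which total at most $CL/m^2=C\nu^2/k$. Since $L^{-1/2}=\nu k^{1/2}\le rk^{1/2}\le Ch^{1/4-\theta}$, part (ii) follows.

*Part (iii).* With $\Delta_t=\sigma_t-\sigma_{s_i}$,
$$c_t=c_{s_i}+\sigma_{s_i}\Delta_t^\top+\Delta_t\sigma_{s_i}^\top+\Delta_t\Delta_t^\top .$$
Drop the last term, replace $\Delta_t$ by $A_t-A_{s_i}+\tilde\sigma_{s_i}(W_t-W_{s_i})$, and average over the block. Call the result $\tilde c_i$. Assumption 1 gives $\|\bar c_i-\tilde c_i\|_{i,2}\le C(r^2+h^{1/2+\gamma})$, and also the stated $L^4$ bounds.

The variable $\tilde c_i$ is an affine function of the Gaussian vector
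$$Z=\frac1h\int_{(i-1)h}^{ih}(W_t-W_{s_i})dt=\int_{s_i}^{ih}\varphi\,dW .$$
Here $\varphi$ is nonrandom, $0\le\varphi\le1$, and $\int\varphi^2\asymp h$. Let $Z'$ be a copy of $Z$ that is independent of everything else. On $[s_i,ih]$, set
$$dW^\circ_t=dW_t+(Z'-Z)\frac{\varphi(t)}{\int\varphi^2}dt .$$
This replaces one coordinate of the white noise $dW$ by an independent copy. The increments of $W^\circ$ are therefore Brownian and independent of $Z$. Define $\tilde\eta_i$ as $\bar\zeta_i$, with $W^\circ$ in place of $W$. It has the required law and is independent of $\tilde c_i$.

The substitution changes each pre-averaged return by $D_l(Z'-Z)$, where $D_l$ is conditionally nonrandom and $|D_l|\le C/m$. Also, $Z'-Z$ has $L^8$ norm $O(h^{1/2})$. A linear combination of the returns of $\sigma_{s_i}W$ plus noise, over one block and with bounded nonrandom weights, has $L^4$ norm $O(h^{1/2})$. Hence
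$$\|\tilde\eta_i-\bar\zeta_i\|_{i,2}\le Ch^{-1}\big(m^{-1}h+m\cdot m^{-2}h\big)\le C\nu^2 .$$
Together with (A.3), this proves (iii). □

## Appendix B. Proofs of Propositions 1 and 2

We use standard facts of matrix analysis, for which see Bhatia (1997).

### B.1. Proof of Proposition 1

By Ky Fan's principle, $\Lambda_p(x)$ is the maximum of $\langle\Pi,x\rangle$ over orthogonal projections $\Pi$ of rank $p$. So $\Lambda_p$ is convex and Lipschitz. The Hoffman–Wielandt inequality shows that the distance from $x$ to $\{g_p=0\}$ is at least $g_p(x)/\sqrt2$. Averaging the two eigenvalues attains this bound.

If $g_p(x)>0$, let $u$ be the midpoint of the gap. Near $x$, the gradient of $\Lambda_p$ is the spectral projection
$$D\Lambda_p(y)=\frac12I+\frac1\pi\int_0^\infty\mathrm{Re}\,\{y-(u+\mathrm it)I\}^{-1}dt .$$
Differentiating under the integral gives $|D^j\Lambda_p(x)|\le Cg_p(x)^{1-j}$ for $j=2,3$. The chain rule gives the bounds on $D^jF$.

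For linear $f$, the convex decomposition is immediate. Otherwise we argue as in Hartman (1959). Write $\nabla_y^2F(x)=F(x+y)+F(x-y)-2F(x)$. Taylor's formula for $f$ gives
$$\nabla^2_yF(x)\ge-C\sum_{p\in\mathcal P}\nabla^2_y\Lambda_p(x)-C|y|^2 .$$
Put $F_0(x)=C\sum_{p\in\mathcal P}\Lambda_p(x)+C'(1+|x|^2)^{1/2}$, which is convex and Lipschitz. Since $F$ has compact support, $F+F_0$ has nonnegative second differences for $|y|\le1$ when $C'$ is large. It is continuous, and therefore convex. □

### B.2. Proof of Proposition 2

We may take $x\le\varepsilon$. We use the Fermi–Dirac smoothing of $\Lambda_p$,
$$f(y)=\min_{z\in\mathbb R}\Big[pz+x\,\mathrm{tr}\log\big\{I+e^{(y-zI)/x}\big\}\Big].$$
The bracket is smooth and jointly convex. In $z$, it is coercive with a positive second derivative. Hence $f$ is smooth and convex.

At the minimizing $z$, put $\pi(\lambda)=1/(1+e^{-(\lambda-z)/x})$. Then $\sum_j\pi(\lambda_j)=p$ and $Df(y)=\pi(y)$, so that $|Df|\le\sqrt d$. In an eigenbasis of $y$, the Daleckii–Krein formula and minimization over $z$ give
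$$D^2f(y)[H,H]=\min_{s\in\mathbb R}\sum_{j,j'}\pi[\lambda_j,\lambda_{j'}]\,(H-sI)_{jj'}^2 .$$
Here $\pi[\cdot,\cdot]>0$ is the divided difference of $\pi$.

The equation $\sum_j\pi(\lambda_j)=p$ forces $\pi(\lambda_p)\ge1/d$ and $1-\pi(\lambda_{p+1})\ge1/d$. If $g_p(y)\le x$, both eigenvalues are therefore within $x(1+\log d)$ of $z$. The divided differences with $j,j'\in\{p,p+1\}$ are then at least $1/(Cx)$, and
$$D^2f(y)[H,H]\ge\frac1{Cx}\big\{(H_{pp}-H_{p+1,p+1})^2+H_{p,p+1}^2\big\}.$$

Apply Itô's formula to $f(c_t)$. The jump corrections are nonnegative by convexity, and the finite variation part of $c$ has total variation at most $C$. Thus $E\int_0^1\sum_aD^2f(c_t)[\dot c_t^{\,a},\dot c_t^{\,a}]dt\le C$. The integrand is nonnegative, and it is at least $\varepsilon/(Cx)$ when $g_p(c_t)\le x$. □

## Appendix C. Proofs of Lemmas 3 and 4

Put $\omega(x)=\min\{1,r/\rho(x)\}$. Split the range of $\rho$ dyadically, and use $\phi(2^jx)\le2^j\phi(x)$. Assumption 5 then gives
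$$\int_0^1\min\Big\{1,\frac{b^2}{\rho(c_t)^2}\Big\}dt=O_p(\phi(b)),\qquad\int_0^1\omega(c_t)dt=O_p\big(\phi(r)\log(1/r)\big).\tag{C.1}$$

### C.1. Proof of Lemma 3

*Smoothing.* The kernel $\mathcal K_0$ is a Schwartz function with integral one, and all its moments of positive order vanish. Since $F$ is Lipschitz, $|F_b-F|\le Cb$.

If $\rho(x)>0$, then $F(x+y)$ differs from its second-order Taylor polynomial at $x$ by at most $C|y|^3/\rho(x)^2$. For $|y|\le\rho(x)/2$, this is Taylor's theorem. For larger $y$, the difference is at most $C(|y|+|y|^2/\rho(x))$, which gives the same bound. Hence $|F_b-F|\le Cb\min\{1,b^2/\rho^2\}$, and (C.1) applies.

*Discretization.* Let $\alpha_i$ be $h$ plus the variation of $A$ on $((i-1)h,ih]$. Assumption 1 gives $|E(c_t-c_s\mid\mathcal F_s)|\le C\alpha_i$ for $(i-1)h\le s\le t\le ih$. Let $f$ be convex and $R$-Lipschitz. For $t$ in block $i$, the conditional Jensen inequality gives
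$$Ef(c_t)\le Ef(c_{ih})+CE\alpha_i,\qquad Ef(\bar c_i)\ge Ef(c_{(i-1)h})-CE\alpha_i .$$
The variable $\int_0^1f(c_t)dt-h\sum_if(\bar c_i)$ is nonnegative by convexity. By telescoping, its mean is at most
$$h\Big\{Ef(c_1)-Ef(c_0)+CE\sum_i\alpha_i\Big\}\le Ch .$$
This applies to both convex parts of every translate $F(\cdot-by)$, with the same constant. Integrating against $|\mathcal K_0(y)|$ gives $E|R^{\rm Discrete}|\le Ch$. □

### C.2. Two Auxiliary Bounds

*Derivatives of $G$.* For all $x,x_0\in\mathbb S$,
$$|\Gamma(x)-\Gamma(x_0)|\le C\omega(x_0)(1+|x-x_0|/r).\tag{C.2}$$
Indeed, $\Gamma$ is bounded. If $|x-x_0|<\rho(x_0)/2$, the left side is also at most $C|x-x_0|/\rho(x_0)$.

Let $|U|\le\Theta b^2$. Each Schwartz seminorm of the Fourier transform of $\mathcal K_U$ is at most a polynomial in $\Theta$ times $e^{\Theta/2}$. Hence $\int(1+|y|)|D^j\mathcal K_U(y)|dy\le Ce^\Theta$ for $j\le2$. Also,
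$$D^j\{DG(x,U)-\Gamma(x_0)\}=b^{-j}\int\{\Gamma(x-by)-\Gamma(x_0)\}\otimes D^j\mathcal K_U(y)dy .$$
For $b\le r$, it follows from (C.2) that
$$|DG(x,U)-\Gamma(x_0)|+b|D^2G(x,U)|+b^2|D^3G(x,U)|\le Ce^\Theta\min\Big\{1,\ \omega(x_0)\Big(1+\frac{|x-x_0|}r\Big)\Big\}.\tag{C.3}$$

*Gaussian comparison.* Let $S=\sum_{l=1}^mY_l$, where the $Y_l$ are centered and $q$-dependent, with $\|Y_l\|_4\le C/m$. Let $Z\sim N(0,\mathrm{Cov}\,S)$. If $|D^3f(z)|\le M(1+\sqrt m|z|)$, then
$$|Ef(S)-Ef(Z)|\le CMm^{-2}.\tag{C.4}$$

The proof is the standard interpolation argument. Take $Z$ independent of the $Y_l$, and put $S_t=\sqrt tS+\sqrt{1-t}Z$. Let $N_l$ and $N_l'$ be the sums of $Y_j$ over $|j-l|\le q$ and $|j-l|\le2q$, respectively. Gaussian integration by parts gives
$$2\frac d{dt}Ef(S_t)=\sum_l\Big\{t^{-1/2}E\langle Df(S_t),Y_l\rangle-\big\langle ED^2f(S_t),E(Y_l\otimes N_l)\big\rangle\Big\}.$$
Since $S_t-\sqrt tN_l$ is independent of $Y_l$, the first term equals $\int_0^1E\,D^2f(S_t-u\sqrt tN_l)[Y_l,N_l]du$. Replace both Hessians by $D^2f(S_t-\sqrt tN_l')$, which is independent of $(Y_l,N_l)$. The two terms then cancel. By Hölder's inequality, the replacement costs at most $CMm^{-3}$ for each $l$. This proves (C.4).

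### C.3. Proof of Lemma 4

By (3) and (4), $h=\delta^{(1+\kappa)/(3+\kappa)+o(1)}\le\delta^{1/4}$. Since $\phi(b)\ge b$, we also have $b^2\le Ch$. Consequently,
$$e^\Theta\le h^{-\theta/2},\qquad b\le\nu\le r,\qquad\nu^2\le Ch\log N,\qquad\nu=h^{1/(1+\kappa)+o(1)} .$$
Note also that $\theta\le\kappa/40$. Write $\omega_i=\omega(c_{s_i})$, and let $\sum'$ denote summation over regular blocks.

*Step 1. Time near $\mathcal S$.* Consider the event that $|c_t-c_{s_i}|\le Cr$ on $[s_i,ih]$ for all regular $i$. Its probability tends to one, by the BDG inequality with a moment of order above $1/\theta$. On this event, $\omega_i\le C\omega(c_t)$ throughout each regular block. By (C.1),
$$\bar\omega:=h{\sum}'\omega_i=O_p(h^{\kappa/2-2\theta}).\tag{C.5}$$

*Step 2. The linear term.* By Lemma 1, the term to be bounded is $\delta\sum_i\langle\Gamma_i,e_{im}-e_{(i-1)m}\rangle$. On the event of Step 1, (C.2) gives $|\Gamma_{i+1}-\Gamma_i|\le C\omega_i$ for regular $i$. Summation by parts bounds the term by
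$$C\delta(1+\bar\omega/h+1/r)=C\nu^2(h+\bar\omega+h/r)=o_p(h).$$

*Step 3. Irregular blocks and fluctuations.* Define
$$\mathcal H(y,z,U)=G(y+z,U)-G(y,0)-\langle\Gamma_i,z\rangle .$$
Then $H_i=\mathcal H(\bar c_i,\eta_i,\hat U_i)$ and $\mathcal H(y,0,0)=0$. For $|U|\le\Theta b^2$, (1) and (C.3) give
$$|\partial_y\mathcal H|+|\partial_z\mathcal H|+b|\partial_U\mathcal H|+b^2|\partial_z^3\mathcal H|\le Ce^\Theta\min\Big\{1,\ \omega_i\Big(1+\frac{|y-c_{s_i}|+|z|}r\Big)\Big\}.\tag{C.6}$$
In particular, $E_i|H_i|\le C\Theta e^\Theta\nu$ for all $i$. In $L^1$, the irregular blocks thus contribute at most
$$Chr^{-1}\Theta e^\Theta\nu=Ca_nh^\theta\Theta e^\Theta=o(a_n).$$

On regular blocks, (C.6) and Lemma 2 give $E_iH_i^2\le C\Theta^2e^{2\Theta}\omega_i^2\nu^2$. By (C.5),
$$h^2{\sum}'E_iH_i^2\le C\Theta^2e^{2\Theta}\delta\,\bar\omega=o_p(\delta).$$
The variables $H_i-E_iH_i$ are martingale differences along odd $i$ and along even $i$. Lenglart's inequality gives $h\sum'(H_i-E_iH_i)=o_p(a_n)$.

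*Step 4. Conditional means.* Let $i$ be regular. By (3), $U_i$ lies in the ball $\{|U|\le\Theta b^2\}$. Hence $|\hat U_i-U_i|\le|\check U_i-U_i|$. The mean value theorem, (C.6), the Cauchy–Schwarz inequality, and Lemma 2 give
$$E_i\big|H_i-\mathcal H(\tilde c_i,\tilde\eta_i,U_i)\big|\le Ce^\Theta\omega_i\big(h^{1/2+\gamma-2\theta}+\ell\nu h^{1/4-\theta}\big).$$

Now condition also on $\tilde c_i$. This does not change the law of $\tilde\eta_i$. If $\tilde\eta_i$ were Gaussian with covariance $U_i$, then $\mathcal H(\tilde c_i,\tilde\eta_i,U_i)$ would have mean zero, by (1). So (C.4) and (C.6) give
$$|E_i\mathcal H(\tilde c_i,\tilde\eta_i,U_i)|\le Ce^\Theta\omega_i\nu^4/b^2\le Ce^\Theta\omega_ih^{1-2\theta}.$$
Summing these bounds and using (C.5), we obtain
$$h{\sum}'|E_iH_i|=O_p\Big(h^{-5\theta}\big\{h^{\gamma+(1+\kappa)/2}+h^{1/4+\kappa/2+1/(1+\kappa)}\big\}\Big).$$
The first exponent in braces equals $1+20\theta$. The second is at least $\sqrt2-1/4>9/8\ge1+5\theta$. The sum is therefore $o_p(h)$. □

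## Appendix D. Proof of Theorem 2

By Lemmas 3 and 4, the normalized error is $\delta^{1/2}\sum_l\langle\Gamma_{i(l)},\zeta_l+\beta_l\rangle+o_p(1)$. Almost surely, for almost every $t$, the process $\sigma$ is continuous at $t$ and $\rho(c_t)>0$. At such $t$, the function $\Gamma$ is continuous at $c_t$.

*Step 1. The drift.* In $\beta_l$, replace $\mu$ by its average $\mu^{(l)}$ over cell $l-q$, or by zero if $l\le q$. By the Cauchy–Schwarz inequality, the normalized sum changes in $L^1$ by at most
$$C\Big(\sum_l\int_{(l-q)^+\delta}^{l\delta}E|\mu_t-\mu^{(l)}|^2dt\Big)^{1/2}.$$
This tends to zero by the $L^2$ continuity of translations. The modified $\beta_l$ is a conditionally centered term of order $\delta^{1/2}$ plus a term bounded by $C\delta$. By (A.1), its contribution vanishes.

*Step 2. Freezing the coefficients.* Fix an integer $M$, and write $[t]=\lfloor Mt\rfloor/M$. Replace $\langle\Gamma_{i(l)},\zeta_l\rangle$ by $\langle\Gamma(c_u),\zeta_l(\sigma_u)\rangle$, where $u=[(l-q)^+\delta]$. The differences are centered given $\mathcal G_{l-q}$.

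Let $n\to\infty$ and then $M\to\infty$. By (A.2), the continuity just noted, and bounded convergence, $\delta$ times the sum of their conditional second moments tends to zero in probability. The replacement is thus negligible in this iterated limit.

*Step 3. The frozen sum.* Sum each coefficient of the polynomial $\zeta_l(\cdot)$ over each of the $M$ ranges of $l$ on which $u$ is constant, and multiply by $\delta^{1/2}$. Call the resulting vector $S_n$. The frozen sum is a linear function of $S_n$, with $\mathcal F$-measurable weights that do not depend on $n$.

The vector $S_n$ is uncorrelated with $W$. This is because each of its terms is either even in $W$ or linear in the centered noise. Take any subsequence along which $\mathrm{Cov}\,S_n$ converges. By (C.4), rescaled, $S_n$ and any finite set of values of $W$ converge jointly to a Gaussian vector. The limit of $S_n$ is then independent of $W$.

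Since $S_n$ depends only on $W$ and the noise, $E\{\Xi f(S_n)\}=E\{E(\Xi\mid W)f(S_n)\}$ for bounded $f$ and bounded $\mathcal F$-measurable $\Xi$. The convergence is therefore $\mathcal F$-stable, with a limit independent of $\mathcal F$.

By Assumption 3, the frozen sum has a mixed normal limit with conditional variance
$$\int_0^1\big\langle\Gamma(c_{[t]}),\mathcal U_t(\sigma_{[t]})\Gamma(c_{[t]})\big\rangle dt .$$
This does not depend on the subsequence, and it tends to $\Sigma$ almost surely as $M\to\infty$. The CLT follows.

*Step 4. The variance estimator.* We have
$$a_n^{-2}\widehat{\mathrm{AVAR}}=h\sum_i\langle\Gamma(\hat c_i),m\hat U_i\Gamma(\hat c_i)\rangle .$$
Since $m|\hat U_i|\le\Theta$, the irregular blocks contribute $O(\Theta h/r)=o(1)$. By Lemma 2, we may replace $m\hat U_i$ by $mU_i$ throughout.

For $t$ in block $i$, let $\mathcal U^n_t(\varsigma)$ be $m^{-1}$ times the covariance of the block sum of $\zeta_l(\varsigma)$. Then $mU_i=\mathcal U^n_t(\sigma_{s_i})$. The coefficients of the polynomial $\mathcal U^n_t$ are bounded. Covariances across block boundaries contribute only $O(B\delta)=o(1)$ to the left side of Assumption 3. These coefficients therefore converge weakly in $L^2[0,1]$ to those of $\mathcal U_t$.

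The bounded step processes $\Gamma(\hat c_i)$ and $\sigma_{s_i}$ converge in $dt\times dP$ measure to $\Gamma(c_t)$ and $\sigma_t$. Combining the two kinds of convergence gives the limit $\Sigma$. □

## Appendix E. Proof of Theorem 3

Take $X_0=0$ and $\mu=\tilde\mu=\tilde\sigma=0$. Let $\sigma=A$ be $c^{1/2}$, padded with zero columns, where $c_t$ is diagonal. Its $j$th entry is $2(d+1-j)$ for $j\ne p$. Its $p$th entry is $\lambda_*+\vartheta_t$, where $\lambda_*=2(d-p)$, and where $\vartheta$ is an $\mathcal F_0$-measurable path with values in $[-1,1]$.

Then $\rho(c_t)=|\vartheta_t|/\sqrt2$. Up to an additive constant, $F(c_t)$ equals $(\vartheta_t+|\vartheta_t|)/2$ or $(\vartheta_t-|\vartheta_t|)/2$. In this appendix, $b=b_n$ and $Q=\lceil\log n\rceil$.

*Step 1. Two priors.* Let $\mathcal J(t)$ be the Jackson kernel. It is proportional to $\{\sin(Qt/2)/\sin(t/2)\}^4$ and has mean one on $[-\pi,\pi]$. It is a trigonometric polynomial of degree $2Q-2$, with Fourier coefficients $\mathcal J_j\ge0$. It satisfies $\mathcal J(0)\ge Q/C$ and $\mathcal J(t)\le CQ(1+Q|t|)^{-4}$ on $[-\pi,\pi]$.

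Let $\pi_\pm$ be the law of $y=Qb\sin T$, where $T$ has density $\mathcal J(t)(1\pm\cos4Qt)/(2\pi)$. These laws are symmetric and supported in $[-Qb,Qb]$. Their moments agree up to order $2Q$, because $\mathcal J(t)\sin^jt$ has degree below $4Q$ for $j\le2Q$. The bound on $\mathcal J$ gives
$$E_\pm y^2\le Cb^2,\qquad\pi_\pm([-x,x])\le Cx/b.\tag{E.1}$$

The $j$th Fourier coefficient of $|\sin t|$ is $-2/\{\pi(j^2-1)\}$ for even $j$, and zero for odd $j$. Also, $\sum_{j\text{ even}}\mathcal J_j=\{\mathcal J(0)+\mathcal J(\pi)\}/2\ge Q/C$. Therefore
$$E_-|y|-E_+|y|=\frac{4Qb}\pi\sum_{j\text{ even}}\frac{\mathcal J_j}{(4Q+j)^2-1}\ge\frac bC.\tag{E.2}$$

*Step 2. One interval.* Let $\vartheta=y$ on an interval of length $\Delta=\varepsilon_0h_n^*$, where $\varepsilon_0\le1$ is a small constant. Note that $\sqrt n\Delta\to\infty$. Give the statistician the values of $X^{(p)}$ at both endpoints.

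The data on the interval then consist of an increment with variance $(\lambda_*+y)\Delta$, and an independent noisy Brownian bridge with covariance $(\lambda_*+y)\Sigma_0+I$. The bridge is observed at $n'\le n\Delta+1$ points. In the positive semidefinite order, $\Sigma_0\le n^{-1}(\min\{j,j'\})_{j,j'\le n'}$. The eigenvalues of the latter matrix are
$$\Big\{4n\sin^2\frac{(2j-1)\pi}{4n'+2}\Big\}^{-1}\le\frac{Cn\Delta^2}{j^2}.$$

Diagonalize as in Gloter and Jacod (2001). The data become independent $N(0,1+y\varpi_j)$ variables, $0\le j\le n'$. Here $0\le\varpi_j\le1/2$, and $\varpi_j\le Cn\Delta^2/j^2$ for $j\ge1$. Hence $\sum_j\varpi_j^2\le C\sqrt n\Delta$.

Let $\mathcal L_y$ be the likelihood ratio with respect to $y=0$. A Gaussian integral gives $E_0\mathcal L_y\mathcal L_{y'}=f(yy')$, where
$$f(z)=\prod_j(1-z\varpi_j^2)^{-1/2}=\sum_{j\ge0}f_jz^j,\qquad f_j\ge0 .$$
For $0\le z\le1$, we have $f(z)\le\exp(Cz\sqrt n\Delta)$. Put $\mathcal L_\pm=\int\mathcal L_y\,\pi_\pm(dy)$. Since the moments match,
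$$E_0(\mathcal L_+-\mathcal L_-)^2\le4\sum_{j>2Q}f_j(Qb)^{2j}\le4e^{-2Q}f(eQ^2b^2)\le4\exp\{-2Q+CQ^2b^2\sqrt n\Delta\}.$$
By (5), $b^2\sqrt n\Delta=\varepsilon_0/\log n$. For small $\varepsilon_0$, the right side is thus at most $4e^{-Q}$. The two mixtures are within $n^{-1/2}$ in total variation.

*Step 3. An episode.* Let $u\in(0,1]$ be such that $M=\lfloor u/b\rfloor\to\infty$. An *episode with sign* $\pm$ consists of $M$ consecutive intervals of length $\Delta$. On them, $\vartheta$ takes independent values $y_1,\dots,y_M$ drawn from $\pi_\pm$.

If $\sum_j|y_j|>C_1Mb$, reset all the values to $b$. For a large constant $C_1$, this has probability $O(1/M)$, by (E.1) and Chebyshev's inequality. An episode has three properties.

(a) Its length is $M\Delta\le u\phi(b)\le u$, and $\sum_j|y_j|\le C_1u$. By (E.1), its expected time with $|\vartheta_t|\le x$ is at most $Cu\phi(b)\min\{1,x/b\}\le Cu\phi(x)$.

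(b) Its contribution to $\int F(c_t)dt$ is $m_\pm+O_p(M^{1/2}\Delta b)$, with nonrandom $m_\pm$. By (E.2), $|m_+-m_-|\ge M\Delta b/C\asymp uh_n^*$. The fluctuation is of smaller order than this separation.

(c) For any fixed values of $\vartheta$ outside the episode, the laws of the sample of size $n$ under the two signs are within $Mn^{-1/2}+O(1/M)=o(1)$ in total variation.

For (c), note that the augmented data from disjoint intervals are independent before the reset, and that $M\le1/b\le(\sqrt n\log n)^{1/3}$.

By (b), an estimator with error below $\varepsilon uh_n^*$, for small $\varepsilon$, identifies the sign except on an event of probability $o(1)$. Let the sign be a fair coin. By (c), every estimator then has error at least $\varepsilon uh_n^*$ with probability at least $1/2-o(1)$.

*Step 4. Part (i).* Use one episode with $u=1$, followed by $\vartheta=1$. By (a), both signs give models in $\mathcal M$. This proves the lower bound $h_n^*$.

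For the bound $n^{-1/4}$, compare the constant paths $\vartheta=1$ and $\vartheta=1-\varepsilon_1n^{-1/4}$. If $F=\lambda_{p+1}$, use their negatives. The diagonalization of Step 2, on $[0,1]$ and around the first path, bounds the $\chi^2$ distance by $\exp(C\varepsilon_1^2)-1$. The targets differ by $\varepsilon_1n^{-1/4}$. Taking $\varepsilon_1$ small proves (i).

*Step 5. Part (ii).* By (6), there are large $n_1<n_2<\cdots$ with $n_j^{1/4}h^*_{n_j}\ge4^j$ and $b_{n_j}\le4^{-j}$. Concatenate independent episodes with parameters $n=n_j$ and $u=2^{-j}$, and with independent fair signs. Put $\vartheta=1$ afterwards. By (a), the total length is at most one, and the model belongs to $\mathcal M$.

At sample size $n_j$, condition on all episodes except the $j$th, and apply Step 3. With probability at least $1/2-o(1)$, the error of any estimator is at least
$$\varepsilon2^{-j}h^*_{n_j}\ge\varepsilon2^jn_j^{-1/4}.$$
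This proves (ii).

*Step 6. Continuous paths.* Let each episode start and end at zero, and let it move between its levels with slope $\pm s$. This adds at most $2x(M+1)/s$ to the time in (a), and leaves the variation $O(u)$.

For fixed $n$, let $s\to\infty$. The target and the conditional covariance matrix of the sample converge, uniformly in the levels, to their values for the step path. That matrix is at least the identity, so the laws converge in total variation. Hence (a)–(c) persist when $s$ is chosen large enough for each episode. After the episodes, let $\vartheta$ rise from zero with slope one. The resulting paths are continuous, and Steps 4 and 5 apply as before. □
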